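# Symbolic Control of Golog Programs under a Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that keeps a finite-domain Golog program within an MTL specification can be synthesized if it is *symbolic*, i.e., if it sees the executed actions but not their timestamps. The known procedure, however, is not primitive recursive. Many robot tasks have a deadline, and a deadline brings MTL verification down to EXPSPACE. In this paper, we ask what a deadline does for symbolic control. If each action reveals the integer part of its execution time, we show that the problem is TOWER-complete, with hardness already for a deadline of two time units. Without this information, the safety version of the problem is $\mathbf F_{\omega^{\omega^\omega}}$-hard for the same deadline, and thus harder than MTL satisfiability over finite words of unbounded duration. Both lower bounds need only one clock, which is never reset. They use the standard semantics of timed Golog, which permits zero delays and any number of actions per time unit.

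## 1 Introduction

A robot that executes a high-level program must also respect the timing constraints of its platform. For instance, its camera may have to run for some time before it can grasp an object. Hofmann and Schupp (2022) state such constraints in Metric Temporal Logic (MTL) and synthesize a controller that enforces them on a Golog program. Their algorithm solves a game on sets of automaton configurations, and it terminates because these sets are well-quasi-ordered. Now suppose that the robot has only a fixed amount of time to fetch the object. Under such a deadline, MTL model checking drops from non-primitive recursive complexity to EXPSPACE (Ouaknine, Rabinovich, and Worrell 2009). One may hope that synthesis improves in the same way.

In this paper, we show that it does not. We consider the controllers that the algorithm of Hofmann and Schupp computes, which base their decisions on the symbolic trace of the program. For these controllers, the benefit of a deadline depends on whether the trace tells them which unit interval of time they are in. We call a program *slotted* if it does.

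Our contributions are the following: (i) for slotted programs with a deadline, control is in TOWER, whether or not the controller is required to terminate, (ii) this bound is optimal already for deadline 2, whereas deadline 1 is elementary, and (iii) without slots, and when termination is not required, control is $\mathbf F_{\omega^{\omega^\omega}}$-hard already for deadline 2. Hence no algorithm for programs with deadlines is elementary, and without slots none is even multiply recursive. To our knowledge, the best published lower bounds are those inherited from verification: EXPSPACE with a deadline, and $\mathbf F_{\omega^\omega}$ without one.

Section 2 discusses related work. Sections 3 and 4 describe programs and specifications, and Section 5 states the control problem. We develop the upper bound and the two lower bounds in Section 6 and conclude in Section 7. All proofs follow the references.

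## 2 Background and Related Work

Golog (Levesque et al. 1997) is an agent programming language built on the situation calculus. Hofmann and Schupp (2022) add clocks to it, and Hofmann, Schupp, and Lakemeyer (2024) decide reachability and program realization for finite-domain theories with clocks.

MTL satisfiability over finite words is decidable but not primitive recursive (Ouaknine and Worrell 2007). In the hierarchy of fast-growing classes $\mathbf F_\alpha$, it is $\mathbf F_{\omega^\omega}$-complete (see Schmitz 2016). We use the classes
$$\mathrm{TOWER}=\mathbf F_3\subsetneq\mathbf F_{\omega^\omega}\subsetneq\mathbf F_{\omega^{\omega^\omega}} .$$
Let $\exp_0(n)=n$, $\exp_{k+1}(n)=2^{\exp_k(n)}$, and $\mathrm{tower}(k)=\exp_k(1)$. Then TOWER consists of the problems decidable in time $\mathrm{tower}(p(n))$ for an elementary function $p$.

D'Souza and Madhusudan (2002) obtain decidability of timed control by fixing the clocks and constants of the controller. Bouyer, Bozzelli, and Chevalier (2006) show that MTL control over finite words is undecidable in general but decidable with fixed resources, and the Golog algorithm adapts their method. Brihaye et al. (2016) solve the fixed-resource problem in 3EXPTIME when punctual intervals are forbidden, and prove several relaxations undecidable. Lasota et al. (2026) give further undecidability results. Over bounded time, Jenkins et al. (2011) decide Church's synthesis problem for a metric monadic logic. Their strategies see the real-time input, while ours must be correct for all timings that they cannot tell apart.

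We borrow several techniques. Stacking the unit intervals of a bounded time domain is due to Ouaknine, Rabinovich, and Worrell (2009). Our compression of controllers uses idempotents and an induction over ideals, in the spirit of Simon (1990). The lower bounds use the matching of events one time unit apart (Ouaknine and Worrell 2007), nested counters (Stockmeyer 1974), Hardy computations (Chambart and Schnoebelen 2008; Haddad, Schmitz, and Schnoebelen 2012), and the restarting of a lossy simulation until it becomes exact (Mayr 2003). The usual encoding of channel systems in MTL spends one time unit on each pass over the channel, so it is not available under a deadline.

## 3 Timed Golog Programs

A program $\Delta=(\Sigma,\delta)$ consists of a finite-domain basic action theory $\Sigma$ with a fixed initial state and an expression
$$\delta::=a\mid\alpha?\mid\delta;\delta\mid\delta|\delta\mid\delta\|\delta\mid\delta^* .$$
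Each action has a precondition, effects on the fluents, and a guard, and it may reset clocks. A guard is a conjunction of comparisons $c\bowtie n$ of clocks with natural numbers. Preconditions, effects, and tests do not depend on clock values. We therefore need only the following view of the semantics of Hofmann and Schupp (2022).

**Definition 1 (Program Graph).** The nodes are the reachable pairs $(F,\rho)$ of a set $F$ of true fluent atoms and a remaining program $\rho$. A node is *final* if $\rho$ may terminate in $F$. Each program transition, with clocks ignored, is an edge that carries its action, guard, and resets. An extra edge $\iota$ enters the initial node and resets all clocks. A *path* is a finite sequence of consecutive edges that starts with $\iota$.

**Definition 2 (Timing).** A *timing* of a path $\iota a_1\cdots a_n$ is a sequence of reals $0=t_0\le t_1\le\dots\le t_n$ such that the guard of each $a_j$ holds at time $t_j$. Here the value of a clock is the time since the last earlier edge that reset it. The *fluent trace* of the timing is $(F_0,t_0)\cdots(F_n,t_n)$, where $F_0,\dots,F_n$ are the fluent sets of the visited nodes.

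The program graph is computable in elementary time. So is a deterministic automaton for the paths that have a timing, by the region construction (Alur and Dill 1994). We take the product of the two and assume from now on that every path has a timing. We write $E$ for the set of edges.

**Definition 3 (Deadline and Slots).** A program has *deadline* $D\in\mathbb N$ if there is a clock $c_0$ that no action resets and every guard implies $c_0<D$. It is *slotted* if, in addition, each guard implies $i\le c_0<i+1$ for some integer $i$, the *slot* of the action.

In a slotted program, let $E_i$ be the set of edges with slot $i$, where $\iota\in E_0$. Every path factors as $w_0\cdots w_{D-1}$ with $w_i\in E_i^*$.

**Example 1.** Let the action $\mathit{end\_cam}$, which reports that the camera has booted, have the guard $c_0<2$. A slotted program has two such actions instead, with guards $c_0<1$ and $1\le c_0<2$. By seeing which one occurs, a controller learns the integer part of the time.

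## 4 Metric Temporal Logic (MTL)

MTL formulas are built from atoms with $\neg$, $\wedge$, and $\mathbf U_I$, where $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. We use the pointwise semantics on finite words. Thus $\chi_1\mathbf U_I\chi_2$ holds at position $i$ if $\chi_2$ holds at some $j>i$ with $t_j-t_i\in I$ and $\chi_1$ holds strictly between $i$ and $j$. We abbreviate $\mathbf F_I\chi=\top\mathbf U_I\chi$, $\mathbf G_I\chi=\neg\mathbf F_I\neg\chi$, and $\mathbf X_I\chi=\bot\mathbf U_I\chi$. The specification $\phi$ describes undesired behavior.

**Definition 4 (Bad Path).** A path is *bad* if it ends in a final node and has a timing whose fluent trace satisfies $\phi$.

### 4.1 Slot Transducers

For slotted programs, we can evaluate $\phi$ one slot at a time, starting with the last. A *transducer* is a finite automaton in which each transition is silent, reads an edge, or carries a pair $\theta/\theta'$ of an input letter and an output letter. For a transducer $\mathcal N_i$, we write $x\xrightarrow{w}_i y$ if some accepting run reads the edges $w$ and has input $x$ and output $y$. We write $x\sqsubseteq x'$ if $x$ is a scattered subword of $x'$.

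**Lemma 1.** Given a slotted program with deadline $D$ and a formula $\phi$, one can compute in elementary time alphabets $\Theta_0,\dots,\Theta_D$ and transducers $\mathcal N_0,\dots,\mathcal N_{D-1}$, where $\mathcal N_i$ reads edges in $E_i$ and has inputs in $\Theta_{i+1}$ and outputs in $\Theta_i$, such that:

1. A path $w_0\cdots w_{D-1}$ is bad iff there are words $x_D,\dots,x_0$ with $x_{i+1}\xrightarrow{w_i}_i x_i$ for all $i<D$.
2. If $x\xrightarrow{w}_i y$ and $x\sqsubseteq x'\in\Theta_{i+1}^*$, then $x'\xrightarrow{w}_i y'$ for some $y'\sqsupseteq y$.

The second property relies on MTL having only future operators.

## 5 The Control Problem

The actions are partitioned into controller actions and environment actions.

**Definition 5 (Symbolic Controller).** A *controller* is a set $L$ of paths such that

- (C1) $L$ contains $\iota$ and is closed under nonempty prefixes,
- (C2) if $w\in L$ and the path $wa$ ends with an environment action, then $wa\in L$, and
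- (C3) if $w\in L$ has no proper extension in $L$, then $w$ ends in a final node.

It is *winning* if it contains no bad path, and *terminating* if it is finite.

Winning controllers correspond to the safe strategies in the deterministic quotient $\mathcal{DT}_\sim$ of Hofmann and Schupp (2022), which is the game that their algorithm solves. Their initial definition of a controller also gives it access to timestamps. We do not consider that more powerful model.

**Definition 6 (Control Problem).** Given a program, a partition of its actions, and $\phi$, *safety control* asks for the existence of a winning controller. *Terminating control* asks for the existence of a winning controller that is terminating.

Constants, including the deadline, are written in binary. By a *DFA* we mean a partial deterministic finite automaton. A DFA that represents a controller accepts every path that it can read.

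**Proposition 1.** For programs with deadline 1, both problems are decidable in elementary time.

## 6 Approach

We proceed in four steps: (1) we compress winning controllers of slotted programs, which gives the upper bound, (2) we show that two time units suffice to compare words by the subword order, (3) we use such comparisons to enforce nested counters in slotted programs, and (4) we use them to enforce a descending sequence of ordinals when there are no slots.

### 6.1 Compressing Controllers

Fix a morphism $\mu$ from words onto a finite monoid $M$, and a number $r\ge2$.

**Definition 7 (Pumping).** A *pumping step* turns a word $uzv$ into $uz\beta zv$, provided that $z=z_1\cdots z_r$ with all $z_j$ nonempty, and there is an idempotent $e\in M$ with
$$\mu(z_1)=\dots=\mu(z_r)=e=e\,\mu(\beta)\,e .$$
A word $w$ *pumps to* $w'$ if zero or more steps turn $w$ into $w'$.

Pumping is compatible with concatenation. It preserves the value under $\mu$ and the last letter, and it never shortens a word.

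Let $Q_i$ be the state set of $\mathcal N_i$. Let $\mu_i(w)$ be the set of triples $(p,B,q)$ such that some run of $\mathcal N_i$ from $p$ to $q$ reads $w$ and has $B$ as its set of input letters. This is a morphism onto a monoid $M_i$ of elementary size. Pumping with respect to $\mu_i$ cannot remove a violation of the specification:

**Lemma 2.** Let $X\subseteq\Theta_{i+1}^*$ be accepted by a nondeterministic automaton with $s$ states. Let $w$ pump to $w'$ with respect to $\mu_i$ and some $r\ge s|Q_i|+2$. If $x\xrightarrow{w}_i y$ with $x\in X$, then $x'\xrightarrow{w'}_i y'$ for some $x'\in X$ and $y'\sqsupseteq y$.

A controller may therefore act as if it had seen a pumped version of the real history. The next lemma shows that it then needs only bounded memory, however large the original controller is.

**Lemma 3.** There is a constant $c$ such that, for all $\mu$, $M$, $r$ and every DFA $\mathcal S$ over an alphabet $A$, there are a DFA $\mathcal S'$ with at most $\exp_{c|M|}(|A|+|M|+r)$ states and a map $\lambda$ from its states to those of $\mathcal S$ such that, for every state $g$:

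1. $g$ and $\lambda(g)$ have the same outgoing letters, and
2. every word that leads to $g$ pumps to a word that leads to $\lambda(g)$.

We apply the two lemmas to each slot, from the last to the first.

**Theorem 1.** There is an elementary function $p$ with the following property. If a slotted instance of size $n$ with a deadline has a winning controller, then it has one represented by a DFA with at most $\mathrm{tower}(p(n))$ states. The same holds for terminating winning controllers. For such instances, both control problems are in TOWER.

### 6.2 Word Games

For the lower bounds, we first abstract from time.

**Definition 8 (Word Game).** An *arena* is a DFA over an alphabet $\Gamma$ of controller letters and environment letters, in which all letters leaving a state belong to one player. A play is *finished* if it reaches a state that no letter leaves. We assume that the empty play is not finished.

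A *matcher* is a nondeterministic finite automaton over $\Gamma$. Each transition may *demand* or *offer* one symbol, and on every run all demands precede all offers. The matcher *refutes* a play if, on some accepting run, the word of demands is a subword of the word of offers.

A *word game* consists of an arena and a matcher. A strategy of the controller is *winning* if none of its finished plays is refuted, and *terminating* if it has no infinite play. The game is *split* if $\Gamma$ is divided into early and late letters such that early letters precede late ones in every play, demands occur only on early letters, and offers only on late ones.

**Lemma 4.** From a word game one can compute in elementary time a program with deadline 2 and the single clock $c_0$, and a formula with bounded intervals, such that there is a winning controller iff there is a winning strategy. The same holds for terminating controllers and strategies. If the game is split, the program is slotted.

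Both reductions start from a deterministic Turing machine with one right-infinite tape, which is initially blank. The machine never moves off the left end. We write configurations as words over an alphabet $T$, with the state stored in the scanned cell. A word in $T^+$ is *initial* if it is the initial configuration on that many cells, and *accepting* if it contains the accepting state.

For $y\in T^+$, let $\mathrm{next}(y)$ be the word of the same length given by the usual local rule, which computes each cell from itself and its two neighbors. A head that leaves on the right disappears. A cell with the rejecting state is mapped to a symbol outside $T$.

Given $n$ in unary and a machine that halts within $f(n)$ steps, acceptance is TOWER-hard for $f=\mathrm{tower}$, and $\mathbf F_{\omega^{\omega^\omega}}$-hard for the fast-growing function $f=F_{\omega^{\omega^\omega}}$ (Schmitz 2016, Sections 2.3.2 and 3.1).

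### 6.3 Hardness with Slots

In a split game, the matcher can only detect that something early is too small or that something late is too large. We make the controller write a computation twice, so that each copy serves to check the other.

Let the machine halt within $\mathrm{tower}(k)$ steps. Put $n_0=3$ and $n_{j+1}=2^{n_j-1}$. By induction, $n_j\ge\mathrm{tower}(j)+2$.

**Definition 9 (Blocks).** The *0-blocks* are three letters $z_0,z_1,z_2$. For $1\le j\le k+1$, a *$j$-block* is a word
$$[_j\;b_0\,d_0\,b_1\,d_1\cdots d_{m-1}\,b_m\;]_j\qquad(m\ge1)$$
whose *addresses* $b_p$ are $(j-1)$-blocks. Its *cells* $d_p$ are in $\{0_j,1_j\}$ if $j\le k$, and in $T$ if $j=k+1$. Its *content* is $d_0\cdots d_{m-1}$. If $j=1$, the addresses must be $z_0,z_1,z_2$. If $j>1$, the content of $b_0$ must be all zeros, and $b_m$ must be the only address whose content is all ones.

We define correct blocks by induction, starting from $\langle p\rangle_0=z_p$. A $j$-block is *correct* if its addresses are $\langle0\rangle_{j-1},\dots,\langle n_{j-1}-1\rangle_{j-1}$. For $j\le k$ and $p<n_j$, let $\langle p\rangle_j$ be the correct $j$-block whose content is $p$ in binary, with the least significant bit first. All correct $j$-blocks have the same length $\ell_j$. On binary contents, $\mathrm{next}$ denotes the increment, which flips a bit iff all earlier bits are 1.

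**Example 2.** We have $\langle1\rangle_1=[_1\,z_0\,1_1\,z_1\,0_1\,z_2\,]_1$. A correct 2-block has the four addresses $\langle0\rangle_1,\dots,\langle3\rangle_1$, with three bits between them.

Let $\mathcal R$ be the set of sequences of $(k+1)$-blocks in which the first content is initial, and the last content, but no other, is accepting. This language is nonempty and prefix-free, and it has a DFA of elementary size.

In the arena, the controller writes a prefix $u$ of a word in $\mathcal R$. After each letter, the environment answers *go* or *stop*, and only *stop* is available once $u\in\mathcal R$. After *stop*, the same is repeated with late copies of all letters, which yields a word $v$. The second *stop* finishes the play.

Two $j$-blocks in $u$ or in $v$ are *neighbors* if they are consecutive addresses of one, possibly unfinished, $(j+1)$-block, or if $j=k+1$ and they are consecutive.

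**Definition 10 (References and Suspects).** A *$j$-reference* of a word is the concatenation $b_pb_{p+1}$ of two consecutive addresses of one of its $j$-blocks. A *$j$-suspect* is a concatenation $b_pb'_{p'+1}$ of an address of a $j$-block $b$ and an address of its right neighbor $b'$, such that cell $p'$ of $b'$ differs from letter $p$ of $\mathrm{next}(y)$, where $y$ is the content of $b$. Letters are counted from 0.

The matcher guesses $j\in\{1,\dots,k+1\}$. It either demands a $j$-suspect of $u$ and offers a $j$-reference of $v$, or demands a $j$-reference of $u$ and offers a $j$-suspect of $v$. It never has to compare $p$ with $p'$, so an automaton of elementary size suffices. On correct blocks, the subword test forces $p=p'$.

**Theorem 2.** For slotted programs with a deadline, safety control and terminating control are TOWER-complete. Hardness holds for deadline 2 and one clock. Even in that case, the number of states that a winning controller needs has no elementary bound.

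### 6.4 Hardness without Slots

Without slots, the controller does not know when time 1 passes. Thus one part of a play can supply offers in one timing and demands in another. We exploit this with a well-order that extends the subword order, of the kind studied by de Jongh and Parikh (1977).

**Definition 11 (Word Order).** Let $W_k=\{1,\dots,k\}^*$, so that $W_0=\{\varepsilon\}$. For $k\ge1$, write $x\in W_k$ as $x_0\,k\,x_1\cdots k\,x_m$ with $x_i\in W_{k-1}$. The well-order $<$ on $W_k$ compares first $m$, and then $(x_0,\dots,x_m)$ lexicographically.

Let $\mathrm{rec}(s)$ be the word $s$ without those letters that have a larger letter somewhere before them. Put
$$\mathrm{Up}(x)=\{\,p\cdot\mathrm{rec}(js)\mid x=ps,\ 1\le j\le k\,\}.$$

**Lemma 5.** For $x,x'\in W_k$, we have $x<x'$ iff some word in $\mathrm{Up}(x)$ is a subword of $x'$. We have $x\le x'$ iff some word in $\mathrm{Up}(x)\cup\{x\}$ is a subword of $x'$.

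**Example 3.** In $W_2$, $\mathrm{Up}(121)=\{22,112,122,1211,1212\}$. So a word exceeds $121$ iff it has $22$, $112$, or $1211$ as a subword.

Let the machine halt within $F_{\omega^{\omega^\omega}}(n)$ steps. Put $k=n+3$ and $K=(2k+4)^{k+2}$. The controller writes *records*, each followed by a separator $\#$. There are two kinds:

- A *stack record* is $x_1;x_2;\cdots x_m;\square^t$ with $m\ge1$, $x_i\in W_k$, and $t\ge0$.
- A *tape record* is $y\diamond^t$ with *tape* $y\in T^+$ and *timer* $t\ge0$.

The arena allows the prefixes of those infinite sequences of records that obey three rules. The first record is a stack record of length at most $K$. No stack record follows a tape record. The record after an accepting tape has an initial tape. After each letter, the environment answers *go* or *stop*, and *stop* finishes the play.

The matcher guesses two consecutive records $c,c'$ and one of the tests below. Primed symbols refer to $c'$, and $a,b$ are fresh symbols. Only in (T1) may $c'$ be unfinished. Test (T2) applies to two stack records, and (T3)–(T5) apply to two tape records.

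| Test | The play is refuted if | Demands | Offers |
|---|---|---|---|
| (T1) | $\lvert c'\rvert>2\lvert c\rvert$ | $a^{\lvert c\rvert+1}$ | $a^{\lceil\lvert c'\rvert/2\rceil}$ |
| (T2) | for some $i\le i'$: $x_i<x'_{i'}$, or $i=m$ and $x_i\le x'_{i'}$ | $a^{i-1}\hat x$, with $\hat x$ obtained from $x_i$ as in Lemma 5 | $a^{i'-1}x'_{i'}$ |
| (T3) | $\lvert y'\rvert>\lvert y\rvert$ | $a^{\lvert y\rvert}$ | $a^{\lvert y'\rvert-1}$ |
| (T4) | $y$ is not accepting and $t'\ge t$ | $a^t$ | $a^{t'}$ |
| (T5) | $y$ is not accepting and $y'[p']\ne\mathrm{next}(y)[p]$ for some $p\le p'$ with $\lvert y\rvert-p\le\lvert y'\rvert-p'$ | $a^pb^{\lvert y\rvert-p}$ | $a^{p'}b^{\lvert y'\rvert-p'}$ |

A finite automaton can produce these words from left to right and check the remaining conditions. In (T2), it remembers the largest letter since the cut. The environment's answers provide a spare transition for the inserted letter $j$.

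**Theorem 3.** Safety control is $\mathbf F_{\omega^{\omega^\omega}}$-hard for programs with deadline 2 and one clock, even if all intervals in the specification are bounded.

## 7 Conclusion

A deadline makes MTL verification elementary, but it does not do so for symbolic control of Golog programs. If the controller learns the integer part of the time, the well-quasi-order search can be replaced by a search for a controller of tower size, and this bound is optimal. If it does not, two time units already make safety control harder than unbounded MTL satisfiability.

For programs without slots, we have proved no upper bound, and for their terminating control only the TOWER-hardness that follows from Theorem 2. Our encoding also uses zero delays. It would be interesting to find the smallest hard deadline when time must strictly increase.

## Proofs

### Proof of Lemma 1

*Guards.* We first build a formula $\psi$ whose atoms are edges. In $\phi$, replace each fluent atom by the disjunction of the edges whose target contains it. Add a conjunct stating that the last edge enters a final node. Let $\rho_c$ be the disjunction of the edges that reset the clock $c$. For each comparison $c\bowtie n$ in the guard of an edge $a$, and each maximal interval $J$ of values that violate it, require
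$$\rho_c\to\neg(\neg\rho_c\,\mathbf U_J\,a)$$
at all positions. Then a path is bad iff it satisfies $\psi$ under some non-decreasing timestamps. These need not start at 0, because MTL is invariant under time shifts.

*Tables.* A *table* has rows $0,\dots,D-1$ and columns $0,\dots,m-1$, and each entry is a possibly empty word of edges. It denotes the timed word obtained by reading the rows in order, where the edges in entry $(i,j)$ have time $i+j/m$. Conversely, a timed word within $[0,D)$ yields a table with one column for each fractional part that occurs. How a time difference compares with an integer depends only on the rows and on the order of the columns. So this conversion preserves all MTL formulas.

*Local consistency.* Label each position of a table with a set of subformulas of $\psi$. For a sequence of labels, let $\eta$ record two bits for each subformula $\chi_1\mathbf U_I\chi_2$. The first says that all labels contain $\chi_1$. The second says that some label contains $\chi_2$ while all earlier ones contain $\chi_1$. Then $\eta$ is a morphism into a finite monoid, with the product
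$$(\alpha,\beta)(\alpha',\beta')=(\alpha\wedge\alpha',\ \beta\vee(\alpha\wedge\beta'))$$
in each component.

The *view* of entry $(i,j)$ is the triple of the $\eta$-values of the parts of row $i$ before, in, and after column $j$. Let $\Theta_i$ be the set of $(D-i)$-tuples of views. Let $x_i\in\Theta_i^m$ list, for each column, the views of its entries in rows $i,\dots,D-1$.

Consider a position in entry $(i,j)$. The later positions fall into consecutive pieces:

- the rest of the entry, at distance $0$;
- the rest of row $i$, at distances in $(0,1)$;
- for each $d\ge1$, the parts of row $i+d$ before, in, and after column $j$, at distances in $(d-1,d)$, $\{d\}$, and $(d,d+1)$.

Each of these sets of distances is contained in $I$ or disjoint from it. Hence the semantic clause for $\chi_1\mathbf U_I\chi_2$, evaluated on the labels of the later positions, depends only on the $\eta$-values of the pieces.

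Call a position *consistent* if its label obeys the clauses for atoms, Boolean connectives, and until. This depends only on its edge, its label, the $\eta$-value of the rest of its entry, the view of its entry, and letter $j$ of $x_{i+1}$. By induction on subformulas, all positions are consistent iff every label is the set of subformulas that are true at its position.

*Transducers.* The transducer $\mathcal N_i$ scans row $i$ and guesses its labels. Between entries, it is in a *boundary state* $(l,r)$, where $l$ is the $\eta$-value of the part already read and $r$ is a guess for the remainder. A boundary state is initial if $l=1$, and accepting if $r=1$.

To process an entry, $\mathcal N_i$ chooses $v,r'$ with $r=vr'$ and any $\theta\in\Theta_{i+1}$. It takes a transition with input $\theta$ and output $((l,v,r'),\theta)$. It then reads the edges of the entry while keeping a guess for the $\eta$-value of the rest of the entry, initially $v$. At each edge, it checks that the old guess is the $\eta$-value of the label times the new guess, and that the position is consistent. If the edge is $\iota$, the label must contain $\psi$. When the guess is $1$, it may move silently to $(lv,r')$.

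By backward induction, all guessed $\eta$-values on an accepting run are correct. So accepting runs $x_{i+1}\xrightarrow{w_i}_i x_i$ for all $i$ describe exactly the consistently labeled tables that have rows $w_i$ and satisfy $\psi$. Such a table shows that the path is bad. Conversely, a timing of a bad path places $w_i$ in $[i,i+1)$, and so yields such a table. This proves (1).

At every boundary state and for every $\theta$, an empty entry with $v=1$ and $r'=r$ is a loop with input $\theta$. Inserting one such loop for each additional letter of $x'$ proves (2). ∎

### Proof of Proposition 1

A program with deadline 1 is slotted. By Lemma 1, erasing the inputs and outputs of $\mathcal N_0$ gives an automaton that recognizes which paths are bad. We determinize it and take the product with the program graph. What remains is a finite safety or reachability game of elementary size. ∎

### Proof of Lemma 2

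It suffices to treat one step, from $w=uzv$ to $w'=uz\beta zv$. Fix the run of $\mathcal N_i$ and an accepting run on $x$ of the automaton for $X$. Cut both runs at the $r-1$ boundaries between the factors $z_j$. Since $r-1>s|Q_i|$, there are $j<j'$ such that the cuts after $z_j$ and after $z_{j'}$ have the same state $q$ of $\mathcal N_i$ and the same state of the automaton for $X$.

Write $x=x^-\xi x^+$, where $\xi$ is the input between these cuts, and let $B$ be the set of letters of $\xi$. Then $x^-\xi^*x^+\subseteq X$ and $(q,B,q)\in e$.

The word $w'$ results from $w$ by inserting $z_{j'+1}\cdots z_r\,\beta\,z_1\cdots z_{j'}$ after $z_{j'}$. The inserted word has the value $e\mu_i(\beta)e=e$. Hence it can be read from $q$ to $q$ with some input $\xi'\in B^*$. Inserting this loop gives $x^-\xi\xi'x^+\xrightarrow{w'}_i y''$ with $y''\sqsupseteq y$. Since $\xi'\sqsubseteq\xi^{|\xi'|}$, the claim follows from Lemma 1(2) with $x'=x^-\xi^{1+|\xi'|}x^+$. ∎

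### Proof of Lemma 3

The *rank* of $m\in M$ is $|MmM|$. The rank of a product is at most the rank of each factor.

Choose $R$ such that every concatenation of $R$ nonempty words contains $r$ adjacent nonempty groups of these words that have the same idempotent value. For this, color each pair of the $R+1$ boundaries with the value of the factor between them, and take a monochromatic set of size $r+1\ge3$. By Ramsey's theorem, $R$ can be chosen elementary in $|M|$ and $r$.

Let $s$ be a state of $\mathcal S$. A *$t$-fragment at $s$* is a DFA in which all states are reachable, together with a set of non-initial states called *exits* and a map $\lambda$ to the states of $\mathcal S$, such that:

- (F1) No letter leaves an exit. Every other state $g$ has the same outgoing letters as $\lambda(g)$.
- (F2) Every word that leads to a state $g$ pumps to a word that leads from $s$ to $\lambda(g)$.
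- (F3) All words that lead to a given exit have the same value, and its rank is at most $t$.

For $t=|M|,\dots,0$, we construct $t$-fragments at all states. A 0-fragment has no exits, so the one at the initial state proves the lemma. For $t=|M|$, take an initial state mapped to $s$ and one exit for each letter leaving $s$, mapped to the corresponding successor.

Now let $t\ge1$, and suppose that every $s$ has a $t$-fragment $G_s$ with at most $b\ge2$ states. We construct a $(t-1)$-fragment at a given state $s_0$.

*Links and chains.* The *shape* of $G_s$ is its isomorphism type when $\lambda$ is forgotten. A *link* is a shape together with one of its exits. Its *words* are those that lead to this exit. They are nonempty and have a common value of rank at most $t$. A *chain* is a sequence of links, and its words are the concatenations of words of these links. The *class* of a chain consists of

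- the common value of its words,
- its length modulo $R$, and
- its last $R$ links, or all its links if there are fewer.

A class is *live* if its value has rank at least $t$. The class of an extended chain is determined by the old class and the new link.

A *node* is a pair $(\kappa,s)$ of a class and a state of $\mathcal S$. The root node consists of the class of the empty chain and $s_0$. If $\kappa$ is live, each exit $g$ of $G_s$ gives an arc from $(\kappa,s)$ to $(\kappa',\lambda(g))$, where $\kappa'$ extends $\kappa$ by the link of $g$. A walk from the root to a node $\nu$ spells a chain, and we call the words of all such chains the *words of $\nu$*. By (F2), every word of $(\kappa,s)$ pumps to a word that leads from $s_0$ to $s$.

*Claim.* If $\nu'$ is reachable from $\nu$ and both have the same live class, then every word of $\nu$ pumps to a word of $\nu'$.

We may assume that the walk from $\nu$ to $\nu'$ is nonempty. Its length is then a positive multiple of $R$, and the class specifies exactly $R$ last links. Write the given word as $\alpha W$, where $W$ is the part that belongs to these links. The walk ends with the same $R$ links. Hence $\alpha W\gamma W$ is a word of $\nu'$ for any word $\gamma$ of the remaining links of the walk.

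By the choice of $R$, we have $W=W'zW''$, where $z=z_1\cdots z_r$, each $z_j$ is a nonempty product of words of links, and all $z_j$ have the same idempotent value $e$. Put
$$m_1=\mu(\alpha W'),\qquad m_2=\mu(W''),\qquad f=e\,\mu(W''\gamma W')\,e .$$
Equality of the classes gives $m_1em_2=m_1fm_2$. The rank of $e$ is at most $t$, and that of $m_1em_2$ is at least $t$. So they generate the same ideal, and $e=u\,m_1em_2\,v$ for some $u,v\in M$.

Iterating gives $e=(um_1)^n\,e\,(m_2v)^n$. Choose $n\ge1$ such that both powers are idempotent. Then $(um_1)^ne=e=e(m_2v)^n$, so there are $m_1',m_2'$ with $m_1'm_1e=e=em_2m_2'$. As $f=efe$, we obtain
$$f=m_1'm_1\,f\,m_2m_2'=m_1'm_1\,e\,m_2m_2'=e .$$
Thus $\alpha W$ turns into $\alpha W\gamma W$ by one pumping step, with $\beta=W''\gamma W'$. This proves the claim.

*The new fragment.* For a live node $\nu$, consider the nodes of the same class that are reachable from it. Among them, choose a *representative* $\hat\nu$ whose set of reachable nodes is minimal. Then every node of this class that is reachable from $\hat\nu$ can reach $\hat\nu$ again. The root is its own representative.

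We build a tree whose vertices are labeled with representatives, starting with the root node. For a vertex labeled $\nu$ and each arc $\nu\to\nu'$ with $\nu'$ live, we define a *target* vertex. If the vertex itself or one of its ancestors has a label with the class of $\nu'$, then that vertex is the target. Otherwise, the target is a new child labeled $\hat{\nu'}$. In both cases, the label of the target has the class of $\nu'$ and is reachable from $\nu'$. In the first case, this holds because the label is a representative from which $\nu'$ is reachable.

Replace each vertex labeled $(\kappa,s)$ by a copy of $G_s$, keeping its map $\lambda$. If the arc of an exit has a target, remove the exit and redirect its incoming transitions to the initial state of the target's copy. The other exits are the exits of the new fragment. Its initial state is that of the root's copy.

Property (F1) is immediate. Suppose that a word has just entered the copy of a vertex labeled $\nu$ by a redirected transition. Then it pumps to a word of $\nu$. This follows by induction on the number of redirected transitions used, applying the claim at each one. Together with (F2) for $G_s$, this gives (F2) for the new fragment. A word that leads to a remaining exit pumps to a word of the node at the end of that exit's arc. This node is not live, and pumping preserves values, so (F3) holds for $t-1$.

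*Size.* The number $\Lambda$ of links is at most exponential in a polynomial of $b$ and $|A|$. There are at most $C=|M|\,R\,(\Lambda+1)^R$ classes, and no class repeats on a branch of the tree. So the new fragment has at most $b^{C+1}$ states. Each of the $|M|$ stages thus adds a constant number of exponentials. ∎

### Proof of Theorem 1

A *continuation* of a path $h$ is a nonempty prefix-closed language $L$ such that $hL$ consists of paths, none of them bad, and satisfies (C2) and (C3). We show by descending induction on $i$ that there is a bound $B_i$ with the following property: if the last edge of $h$ has slot at least $i$ and $h$ has a continuation, then it has one given by a DFA with at most $B_i$ states. For $i=D$, this is vacuous, and we put $B_D=1$. Now let $h=h_0\cdots h_i$ end in slot $i$.

*Tails.* A *tail* is a language $Z=\{\varepsilon\}\cup\bigcup_a aL_a$, where $a$ ranges over some edges of slots greater than $i$, and each $L_a$ is the prefix-closed language of a DFA with at most $B_{i+1}$ states. There are finitely many tails.

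Let $X_Z$ be the set of words $x_{i+1}$ for which there are $w_{i+1}\cdots w_{D-1}\in Z$ and $x_{i+2},\dots,x_D$ with $x_{j+1}\xrightarrow{w_j}_j x_j$ for all $i<j<D$. An automaton for $X_Z$ guesses the states of the DFA for $Z$ at the slot boundaries. It runs the transducers $\mathcal N_j$ in parallel, each with a copy of that DFA. It synchronizes their input/output transitions and treats their other transitions as silent. Its size is bounded by a number $s$ that is elementary in $B_{i+1}$ and $n$.

Let $Y$ be the set of words $x_i$ for which there are $x_{i-1},\dots,x_0$ with $x_{j+1}\xrightarrow{h_j}_j x_j$ for all $j<i$. It is regular by the same construction, and closed under superwords by Lemma 1(2).

For $w\in E_i^*$, call $(w,Z)$ *unsafe* if $x\xrightarrow{h_iw}_i y$ for some $x\in X_Z$ and $y\in Y$. For fixed $Z$, this is a regular property of $w$. If $hwZ$ consists of paths, then by Lemma 1(1) it contains a bad one iff $(w,Z)$ is unsafe.

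*A finite game.* Starting from $w=\varepsilon$, the controller chooses a set $A\subseteq E_i$ and a tail $Z$. The opponent then appends an edge of $A$ to $w$, if there is one. The choice is *legal* if

1. $hw(A\cup Z)$ consists of paths, and within this set (C2) and (C3) hold at every path of $hwZ$, and
2. $(w,Z)$ is not unsafe.

The first condition depends on $w$ only through the last node of $hw$. So the legal choices are determined by a finite automaton that reads $w$.

A continuation of $h$ gives a strategy that always has a legal choice, once its parts in later slots are replaced using the induction hypothesis. Finite safety games have positional winning strategies. Hence there is such a strategy given by a DFA $\mathcal S$ over $E_i$ with a tail $Z_q$ for each state $q$. Its size may depend on $h$.

*Compression.* Apply Lemma 3 to $\mathcal S$ with $\mu_i$ and $r=s|Q_i|+2$. Give each state $g$ of $\mathcal S'$ the tail $Z_{\lambda(g)}$. Let $w$ lead to $g$, and let it pump to a word $w'$ that leads to $\lambda(g)$. The new strategy makes the same choice at $w$ as the old one at $w'$.

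By induction on $|w|$, the word $hw$ is a path. It has the same last edge as $hw'$, so condition 1 holds. If $(w,Z_{\lambda(g)})$ were unsafe, then so would be $(w',Z_{\lambda(g)})$, by Lemma 2 applied to $h_iw$ and $h_iw'$ and the closure of $Y$ under superwords. So condition 2 holds as well.

Thus $\mathcal S'$ with its tails is a continuation of $h$. It has at most
$$B_i=(1+|E|B_{i+1})\cdot\exp_{c|M_i|}(|E|+|M_i|+r)$$
states, and this bound does not depend on $h$. Since $D$ and all $|M_i|$ are elementary in $n$, the number $B_0$ is bounded by a tower of elementary height. Taking $h=\iota$ gives the bound on controllers.

For terminating control, we restrict the induction to finite continuations and finite tails. We take for $\mathcal S$ the finite tree formed by the slot-$i$ part of the given continuation. As pumping never shortens a word, $\mathcal S'$ also reads only finitely many words.

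To decide either problem, we enumerate all DFAs within the bound. Conditions (C1)–(C3) and finiteness are checked on the product with the program graph. The absence of bad paths is an emptiness test for the automaton constructed like the one for $X_Z$, now using all slots. Each test is elementary in $n$ and the size of the DFA. ∎

### Proof of Lemma 4

Give the transitions of the matcher distinct codes of $d\ge1$ bits. The program has an action for each letter of $\Gamma$, owned by the same player. Each such action must be followed by exactly $d$ padding actions of the controller. Fluents store the state of the arena and the padding count, and preconditions enforce the arena. For each letter, one fluent holds exactly in the situations directly after its action. Let $\ell$ be the disjunction of these fluents.

The program is $(a_1|\cdots|a_m)^*;\mathit{fin}?$, where the $a_j$ are all actions and $\mathit{fin}$ says that the play and its last padding are finished. All guards are $0<c_0<2$. For a split game, we use early and late padding actions, with the guard $0<c_0<1$ for all early actions and $1<c_0<2$ for all late ones.

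Every play has a timing. Every strategy is thus a controller, and every controller contains a strategy. It remains to define $\phi$ such that the path of a finished play is bad iff the play is refuted.

At a position that satisfies $\ell$, let bit $j\in\{1,\dots,d\}$ be the truth value of $\mathbf X^{j-1}\mathbf X_{[0,0]}\top$. It says whether the $j$-th padding action has delay zero. For a transition $\tau$ of the matcher, let $\chi_\tau$ say that the current letter is that of $\tau$ and that the bits spell its code. The formula $\phi$ is the conjunction of the following conditions.

1. Every $\ell$-position satisfies some $\chi_\tau$, and these transitions form an accepting run. The first one is addressed by $\mathbf X$, consecutive ones are related by $\mathbf X^{d+1}$, and the last one satisfies $\neg\mathbf X^{d+1}\top$.
2. $\mathbf G(\ell\to\neg\mathbf F_{[0,0]}\ell)$.
3. $\mathbf G\big(\chi_\tau\to\mathbf F_{[1,1]}\bigvee_{\tau'\text{ offers }b}\chi_{\tau'}\big)$ for every $\tau$ that demands a symbol $b$.

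All omitted intervals are $[0,2]$.

Suppose that a timing satisfies $\phi$. By (1), it encodes an accepting run. By (2), the letters have distinct times. By (3), adding 1 to the time maps the demands to equal offers, injectively and in order. So the play is refuted.

Conversely, take a refuting run with an embedding of its demands into its offers. Cut the play between the demands and the offers. In a split game, cut it between the early and the late letters. Give the letters after the cut strictly increasing times in $(1,2)$. Place each demand one time unit before its offer, and extend this to strictly increasing times in $(0,1)$ for all letters before the cut. Finally, give each padding action the delay $0$ or $\epsilon$, as the code of the transition requires. For small enough $\epsilon>0$, this is a timing that satisfies $\phi$. ∎

### Proof of Theorem 2

Membership is Theorem 1. The game of Section 6.3 is split and computable in elementary time, so we may argue about it by Lemma 4. In this proof, a *block* is always a finished block. A *$j$-error* is a pair of neighboring $j$-blocks with contents $y,y'$ such that $y'\ne\mathrm{next}(y)$.

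Suppose that all $j$-blocks in $u$ and $v$ are correct. Then all $j$-references and $j$-suspects have the same length, so the subword relation between them is equality. A word that contains a $j$-block has exactly the references $\langle p\rangle_{j-1}\langle p+1\rangle_{j-1}$ for $p<n_{j-1}-1$. A suspect $\langle p\rangle_{j-1}\langle p'+1\rangle_{j-1}$ has this form iff $p=p'$. Under this supposition, we therefore have:

- (a) If the matcher refutes the play at level $j$, then $u$ or $v$ has a $j$-error.
- (b) If $u$ or $v$ has a $j$-error and both contain a $j$-block, then the play is refuted.

Let $y_0,\dots,y_m$ be the run of the machine on $n_k-1$ cells, which is enough space. Let $w^\star$ be the sequence of correct $(k+1)$-blocks with these contents. If the machine accepts, then $w^\star\in\mathcal R$. Writing $w^\star$ in both rounds, until stopped, is then a terminating strategy, and it is winning by (a).

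For the converse, let the environment stop each round as soon as the word is in $\mathcal R$ or has length $N=(m+2)\ell_{k+1}$, and not earlier. We show that if the resulting play is not refuted, then the machine accepts and $u=w^\star$.

We first prove by induction on $j=1,\dots,k+1$ that in $u$ and $v$, all $j$-blocks are correct and every unfinished $j$-block is shorter than $\ell_j$. For $j=1$, this holds by Definition 9.

Assume that it holds for $j$. Each of $u,v$ starts with $[_{k+1}\cdots[_j$, and it is in $\mathcal R$ or has length $N\ge(k+1-j)+\ell_j$. So its first $j$-block is finished. By (b), there is no $j$-error. If $j\le k$, the finished addresses of any finished or unfinished $(j+1)$-block are therefore $\langle0\rangle_j,\langle1\rangle_j,\dots$ in this order. By Definition 9, the block closes directly after $\langle n_j-1\rangle_j$ and cannot close before. Hence it is correct if it is finished. Otherwise it is shorter than $\ell_{j+1}$, since an unfinished last address is shorter than $\ell_j$. This completes the induction.

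For $j=k+1$, the same argument shows that there is no $(k+1)$-error. The first content in $u$ is initial, so the contents in $u$ form a prefix of $y_0,\dots,y_m$. Indeed, no block can follow $y_m$: if $y_m$ is accepting, the round ends, and otherwise $\mathrm{next}(y_m)\notin T^+$. Thus $|u|<N$, and so $u\in\mathcal R$. It follows that the machine accepts and $u=w^\star$. This proves hardness of both problems.

Finally, fix an accepting machine, and suppose that a winning controller has a DFA with fewer than $|w^\star|$ states. Against the above environment, it writes $w^\star$ in the first round, so it is in the same state before two of these letters. Repeating this loop gives a play in which $u$ reaches length $N$, a contradiction. So it needs at least $|w^\star|\ge\mathrm{tower}(k)$ states, while the size of the instance is elementary in $k$. ∎

### Proof of Lemma 5

We prove three facts by induction on $k$. They are trivial for $k=0$. Let $x=x_0\,k\cdots k\,x_m$.

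*If $x\sqsubseteq x'$, then $x\le x'$.* Either $x'$ has more letters $k$, or it has equally many and $x_i\sqsubseteq x_i'$ for all $i$. In the second case, the induction hypothesis applies.

*If $\hat x=p\cdot\mathrm{rec}(js)\in\mathrm{Up}(x)$, then $x<\hat x$.* If $j=k$, then $\hat x$ has one more letter $k$. Otherwise, the cut between $p$ and $s$ divides some $x_i$ into $p's'$, and
$$\hat x=x_0\,k\cdots x_{i-1}\,k\;\hat x_i\;k^{m-i},\qquad\hat x_i=p'\cdot\mathrm{rec}(js').\tag{$*$}$$
By induction, $x_i<\hat x_i$, and hence $x<\hat x$.

*If $x<x'$, then some $\hat x\in\mathrm{Up}(x)$ is a subword of $x'$.* If $x'$ has more letters $k$, take $\hat x=\mathrm{rec}(kx)=k^{m+1}$. Otherwise, let $i$ be the first index with $x_i\ne x_i'$. Then $x_i<x'_i$, so by induction some $\hat x_i\in\mathrm{Up}(x_i)$, formed in $W_{k-1}$, is a subword of $x_i'$. Take $\hat x$ as in $(*)$.

Both equivalences follow from these facts. ∎

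### Proof of Theorem 3

The game of Section 6.4 is computable in elementary time. As the environment can stop after any letter, there is a winning strategy iff there is an infinite word all of whose prefixes are allowed by the arena and not refuted. By Lemma 4, it suffices to show that such a word exists iff the machine accepts.

**⇒:** Take such a word. The first record is finite, and by (T1), so are all others.

Consider two consecutive stack records. By (T2), we have $x_i'\le x_i$ for $i<m$ and $x'_{i'}<x_m$ for $i'\ge m$, whenever these entries exist. So the multiset of entries strictly decreases in the multiset extension of $<$. This extension is well-founded (Dershowitz and Manna 1979). Hence there are only finitely many stack records, followed by infinitely many tape records.

By (T3), the length of the tapes is eventually constant. By (T4), infinitely many tapes are accepting. Take an accepting tape after the length has become constant. The following tape is initial. From there to the next accepting tape, (T5) with $p=p'$ gives $y'=\mathrm{next}(y)$ at each step. The head does not leave the tape during these steps, since no state could appear afterwards. So these tapes form an accepting run.

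**⇐:** We use the standard fundamental sequences of ordinals in Cantor normal form, extended to successors:
$$(\alpha+1)[x]=\alpha,\qquad(\alpha+\omega^{\beta+1})[x]=\alpha+\omega^\beta\cdot(x+1),\qquad(\alpha+\omega^\lambda)[x]=\alpha+\omega^{\lambda[x]},$$
where $\lambda$ is a limit. The Hardy functions are given by $H^0(x)=x$, $H^{\alpha+1}(x)=H^\alpha(x+1)$, and $H^\lambda(x)=H^{\lambda[x]}(x)$. They are monotone in $x$ and satisfy $H^{\omega^\alpha}=F_\alpha$ (see Schmitz 2016).

*A long descending sequence.* Let $\gamma=\omega^{\omega^{n+1}}$, so that $F_{\omega^{\omega^\omega}}(n)=F_\gamma(n)$. Put $\alpha_0=\omega^\gamma$ and $\alpha_{i+1}=\alpha_i[n+i]$, and let $J$ be the first index with $\alpha_J=0$. Since $H^\alpha(x)\le H^{\alpha[x]}(x+1)$ for $\alpha>0$, we get
$$F_{\omega^{\omega^\omega}}(n)=H^{\alpha_0}(n)\le n+J .$$

Write $\alpha_i=\omega^{\beta_1}+\dots+\omega^{\beta_m}$ with $\gamma\ge\beta_1\ge\dots\ge\beta_m$. The step to $\alpha_{i+1}$ deletes $\beta_m$ or replaces it by at most $n+i+1$ copies of a smaller ordinal. So $m\le(n+i+2)^2$. Let $N(\alpha)$ be the largest coefficient in the hereditary Cantor normal form of $\alpha$. From $N(\alpha[x])\le\max(N(\alpha),x+1)$, we get $N(\alpha_i)\le n+i+1$.

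*Encoding the exponents.* Let $o_j=\omega^{\omega^{j-1}}$, so that $o_1=\omega$, $o_{j+1}=o_j^{\,\omega}$, and $\gamma<o_k$. We define maps $\mathrm{code}_j\colon o_j\to W_j$. Let $\mathrm{code}_1(d)=1^d$. Write $\beta<o_{j+1}$ in base $o_j$ as
$$\beta=o_j^{\,d}\cdot\zeta_d+\dots+o_j\cdot\zeta_1+\zeta_0,$$
with digits $\zeta_l<o_j$, and with $\zeta_d>0$ unless $d=0$. Let $\mathrm{code}_{j+1}(\beta)$ consist of $\mathrm{code}_j(\zeta_d),\dots,\mathrm{code}_j(\zeta_0)$, separated by the letter $j+1$.

By Definition 11 and induction, these maps are strictly increasing. Since $o_j^{\,l}\cdot\omega^\xi=\omega^{\omega^{j-1}\cdot l+\xi}$ for $\xi<\omega^{j-1}$, both $d$ and all $N(\zeta_l)$ are at most $N(\beta)$. By induction, $|\mathrm{code}_j(\beta)|+1\le(N(\beta)+1)^j$.

*The word.* For $i<J$, the $i$-th record lists $\mathrm{code}_k(\beta_1),\dots,\mathrm{code}_k(\beta_m)$ for the exponents of $\alpha_i$. Without padding, its length is at most
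$$(n+i+2)^{k+2}\le(2k+4+i)^{k+2}\le K\,\mathrm e^{i/2}\le2^iK .$$
We pad it with $\square$ to length exactly $2^iK$. Then (T1) does not apply. Neither does (T2), because each list is non-increasing and only its last entry is replaced, by strictly smaller ones.

Let $S=n+J+1$. The accepting run has fewer than $S$ steps and fits on $S$ cells. We write its $j$-th configuration, counted from 0, as a tape record with timer $S-j$, and we repeat this run forever. These records have lengths between $S$ and $2S$. Moreover, $2S\le2^JK$, which is twice the length of the last stack record. So (T1) never applies. All tapes have the same length. After a non-accepting tape $y$, the timer decreases and the following tape is $\mathrm{next}(y)$. So (T3)–(T5) never apply either. The word obeys the three rules of the arena, which completes the proof. ∎
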